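# Invariant Feature Maps in a Gaussian Transfer Model: Linearly Many Tasks with Additive Noise, Exponentially Many Without

Claude

*Autonomous unpublished manuscript*

## Abstract

Rojas-Carulla et al. (2018) predict in unseen tasks from a subset of predictors given which the target has an invariant conditional distribution. They suggest that general feature maps might replace subsets. We determine how far this extension can go, at the population level, in their Gaussian example with $q$ children of the target whose coefficients are Gaussian and vary between $D$ tasks. If the target must be a function of the features plus independent noise, then no measurable feature map beats the best linear one, and exactly $q+1$ tasks are needed to single out the causal predictor. If only invariance is required, exponentially many tasks are needed. As $q\to\infty$, the least training error of an exactly invariant map tends to zero if and only if $\log D=o(q)$. It tends to the causal error if and only if $(\log D)/q\to\infty$. For fixed $q\ge2$, no finite number of tasks makes the causal predictor optimal. For maps that retain the causal parents, we find the rate at which its disadvantage decays, including the constant in the exponent.

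## 1. Introduction

A model trained on several tasks may rely on associations that change in the next task. One safeguard is to use only features whose relation to the target is the same in all training tasks. This safeguard weakens as the class of candidate features grows. We study how many tasks are needed when the class is unrestricted.

### 1.1 Domain generalization with feature maps

In domain generalization, we observe tasks $\mathbb P^1,\dots,\mathbb P^D$ and predict a target $Y$ in an unobserved task. Rojas-Carulla et al. (2018) make two assumptions about a subset of the predictors. Assumption (A1) says that the conditional law of $Y$ given the subset is the same in all training tasks. Assumption (A2) says that this conditional is a linear model with independent additive noise. Their method selects the most predictive invariant subset.

Their conclusion proposes nonlinear extensions and feature maps other than subsets. We ask whether the same selection rule still returns the causal predictor. We use the example of their Proposition 2, with $q$ children of the target instead of one.

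### 1.2 Prior work

One line of work concerns **invariant subsets**. These have been studied for causal discovery (Peters et al., 2016), worst-case prediction (Christiansen et al., 2022; Kühne et al., 2026) and their computational cost (Gu et al., 2025).

A second line concerns **linear feature maps**. Arjovsky et al. (2019), Rosenfeld et al. (2021) and Wald et al. (2021) obtain guarantees from a number of tasks linear in the dimension. Fewer tasks can suffice when noise covariances vary (Chen et al., 2022).

For **nonlinear feature maps**, the closest result is by Rosenfeld et al. (2021). In a Gaussian classification model, they construct a predictor that has an exponentially small invariance penalty and fails on distant test tasks. We borrow their idea of recognizing the training tasks from the spurious predictors. Their construction is approximate, so it leaves open whether exact invariance of the whole conditional law excludes such behavior. Kamath et al. (2021) show that finitely many generic tasks can fail to certify invariance, and give a positive result for analytic families on finite input spaces. Lu et al. (2022) obtain nonlinear guarantees by fitting an identifiable generative model of the predictors.

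### 1.3 Contribution

We show that the answer depends on the additive noise in (A2), see Table 1.

| Candidate features | Requirement | Tasks needed for the causal predictor to be optimal |
|---|---|---|
| Subsets | (A1) | $2$ |
| Linear maps | (A1) | $q+1$ |
| All measurable maps | (A1), (A2) | $q+1$ |
| All measurable maps | (A1) | $e^{\Theta(q)}$, up to a small fixed tolerance |
| All measurable maps | (A1) | no finite number, at zero tolerance ($q\ge2$) |

*Table 1: Population results in model (1). The first two rows are baselines.*

The positive result assumes no smoothness or invertibility of the feature map. The negative results use deterministic maps whose conditionals are exactly invariant. A valid test of (A1) therefore has no power against them, whatever the sample size. To our knowledge, the last three rows are new.

### 1.4 Organization of the paper

Section 2 introduces the model. Section 2.1 treats additive noise. Sections 2.2 and 2.3 treat invariance alone, for growing and for fixed $q$. All proofs are in Appendix A.

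## 2. Invariant conditional distributions for feature maps

Let $X$ be a nondegenerate centered Gaussian vector. The task with coefficient $\gamma\in\mathbb R^q$ is

$$
Y=\alpha^tX+\epsilon,\qquad Z=\gamma Y+\eta. \tag{1}
$$

Here $X$, $\epsilon\sim\mathcal N(0,\sigma^2)$ and $\eta\sim\mathcal N(0,I_q)$ are independent, and their laws do not depend on the task. We take $\alpha\neq0$ and scale $Y$ to have variance one, so $0<\sigma<1$. The training coefficients $\gamma^1,\dots,\gamma^D$ are i.i.d. $\mathcal N(0,\Sigma^2I_q)$ with $\Sigma>0$. The causal predictor $\alpha^tX$ has squared error $\sigma^2$ in every task.

A **feature map** $\Phi$ is a measurable function of $(X,Z)$ with values in a standard Borel space. The two assumptions become the following.

- **(A1)** One Markov kernel is a version of the conditional law of $Y$ given $\Phi$ in all training tasks.
- **(A2)** There is a function $f$ such that $Y-f(\Phi)$ is centered, is independent of $\Phi$, and has the same law in all training tasks.

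It is convenient to change coordinates. Put $b^2=(1-\sigma^2)/\sigma^2$ and $U=\alpha^tX/(\sigma\sqrt{1-\sigma^2})$. An invertible linear map sends $X$ to $(U,X')$, where $X'$ is standard Gaussian and independent of $(U,Y,Z)$. Then $V=(U,X',Z)$ satisfies

$$
V\mid Y=y\ \sim\ \mathcal N(v_\gamma y,I),\qquad v_\gamma=(b,0,\gamma). \tag{2}
$$

Write $v_k=v_{\gamma^k}$. Note that all tasks agree at $y=0$.

**Lemma 1 (Joint invariance).** *A feature map satisfies (A1) if and only if the law of $\Phi$ given $Y=y$, computed from (2), is the same in all training tasks for every $y$.*

An invariant map thus has a single training error, $\mathcal E(\Phi)=\mathbb E(Y-\mathbb E[Y\mid\Phi])^2$. The lemma also shows that two tasks almost surely exclude every subset containing a coordinate of $Z$.

### 2.1 Additive noise: nonlinear maps gain nothing

Let $w=\sum_k\lambda_kv_k$, with $\sum_k\lambda_k=1$, be the point nearest the origin in the affine hull of $v_1,\dots,v_D$.

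**Theorem 2 (Additive noise).** *For any values of $\gamma^1,\dots,\gamma^D$, every feature map satisfying (A1) and (A2) has*

$$
\mathcal E(\Phi)\ge\frac1{1+|w|^2}.
$$

*Equality holds if and only if $f(\Phi)=\langle w,V\rangle/(1+|w|^2)$ almost everywhere, and the linear map $\langle w,V\rangle$ attains it. Almost surely, this predictor is $\alpha^tX$ when $D\ge q+1$, and has error below $\sigma^2$ when $D\le q$.*

The proof compares derivatives at the single value $y=0$. The conclusion is nevertheless stable near the Gaussian additive model.

**Proposition 3 (Stability).** *Let $T$ be a real function of $V$, and let $0<\rho<1$ and $0<\delta\le1$. Suppose that in every training task, $(T,Y)$ is within total variation distance $\delta$ of $(T',T'+\epsilon')$, where $T'\sim\mathcal N(0,1-\rho)$ and $\epsilon'\sim\mathcal N(0,\rho)$ are independent. With $L=\max(1,|v_1|,\dots,|v_D|)$ and an absolute constant $C$,*

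$$
\min\Big\{\sqrt{(1-\rho)/\rho},\,2L\Big\}\le|w|+C\|\lambda\|_1L^{3/2}\sqrt\delta .
$$

### 2.2 Invariance alone: exponentially many tasks

Let $\mathcal E^*$ be the infimum of $\mathcal E(\Phi)$ over all maps satisfying (A1). It is nondecreasing in $D$. It is at most $\sigma^2$, because $X$ is invariant.

**Theorem 4 (Number of tasks).** *Fix the law of $(X,Y)$ and $\Sigma$. Let $q\to\infty$ and $D=D(q)$.*

1. *$\mathcal E^*\to0$ in probability if and only if $(\log D)/q\to0$. In that case, finite-valued functions of $Z$ alone achieve this limit.*
2. *$\mathcal E^*\to\sigma^2$ in probability if and only if $(\log D)/q\to\infty$.*

By a diagonal argument, for each $\kappa\in(0,\sigma^2)$ the number of tasks needed for $\mathcal E^*\ge\sigma^2-\kappa$ lies between $e^{cq}$ and $e^{Cq}$ with probability tending to one. The constants $c,C>0$ do not depend on $q$.

**Performance on a new task.** The vanishing training error does not transfer. Average over a fresh coefficient $\gamma\sim\mathcal N(0,\Sigma^2I_q)$. The law of $Z$ given $(X,Y)$ then depends only on $|Y|$. Every predictor therefore has expected test error at least $\mathbb E\operatorname{Var}(Y\mid X,|Y|)>0$. Every function of $Z$ alone has expected test error at least $\operatorname{Var}(Y)=1$. The maps in part 1 are thus preferred to $X$ in training, yet do no better than a constant at test time.

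**The construction.** A *quantizer with threshold $d>0$* is a step function $Q:\mathbb R\to\{0,\dots,J\}$, with finitely many steps, that vanishes exactly on $[-d,d]$. For $\pi\in(0,1)$, let $\Psi_\infty$ equal $Q(Y)$ with probability $1-\pi$, and an independent uniform symbol otherwise.

**Proposition 5 (Exactly invariant decoding).** *For every $R\ge1$ there is a $d_0=d_0(R,\Sigma)$ with the following property. Fix $Q$ and $\pi$, and let $q\to\infty$. Suppose that $\log D=o(q)$, or that $\log D\le Rq$ and $d\ge d_0$. With probability tending to one, there is a map $\Psi:\mathbb R^q\to\{0,\dots,J\}$ such that:*

- *both $\Psi(Z)$ and $(X,\Psi(Z))$ satisfy (A1);*
- *the training law of $(X,Y,\Psi(Z))$ is within $o(1)$ of the law of $(X,Y,\Psi_\infty)$ in total variation.*

We first guess the task from $Z$ and read off $Y$. This is only approximately invariant. The main step removes the discrepancy for all $y$ at once, including values near zero, where the tasks cannot be told apart.

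**The converse.** With enough tasks, invariance extends approximately to unseen tasks, uniformly over feature maps.

**Proposition 6 (Transfer of invariance).** *Let $m$ be the least integer with $\binom{m+q}{q}>D$. Almost surely, the following holds for every $\Phi$ satisfying (A1) and every $\gamma\in\mathbb R^q$. Put $L=\max(1,|v_1|,|v_\gamma|)$. For $|y|\le\sqrt m/(eL)$, the laws of $\Phi$ given $Y=y$ in training and in task $\gamma$ differ by at most $2e^{-m/2}$ in total variation. The joint laws of $(\Phi,Y)$ differ by at most $3e^{-m/(15L^2)}$.*

### 2.3 A fixed number of children

We now consider maps that add features to the causal parents. Let $\Gamma_D$ be the supremum of $\sigma^2-\mathcal E(\Phi)$ over maps $\Phi=(X,\Psi(X,Z))$ satisfying (A1).

**Theorem 7 (Exact rate).** *If $q=1$, then $\Gamma_D=0$ almost surely for $D\ge2$. If $q\ge2$ is fixed, then $\Gamma_D>0$ almost surely for every $D$, and*

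$$
\frac{-\log\Gamma_D}{D^{1/(q-1)}\log D}\ \longrightarrow\ \frac2q\big((q-1)!\big)^{1/(q-1)}
$$

*in probability as $D\to\infty$. Adding one binary function of $Z$ suffices to attain this rate.*

In particular, $\mathcal E^*<\sigma^2$ almost surely for every finite $D$ as soon as there are two children.

## 3. Conclusions and further directions

In model (1), subsets can be replaced by arbitrary feature maps at the cost of $q+1$ tasks, provided that independent additive noise is enforced. Without that requirement the cost is exponential, even if invariance can be checked exactly. This supports testing the independence of residuals and features when features are learned.

The results concern population distributions. They use the fact that all tasks share the law of the predictors at $Y=0$, so tasks with changing noise covariances are not covered. We do not determine the limit of $\mathcal E^*$ when $(\log D)/q$ tends to a positive constant. Nor do we know whether the rate in Theorem 7 persists for maps that discard part of $X$.

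## Appendix A. Proofs

Throughout, $\xi$ is a standard Gaussian vector. We write $\zeta=\mu+i\nu$ for a complex vector and extend $\langle\cdot,\cdot\rangle$ bilinearly. We use two elementary facts.

First, for bounded $h$ and $s>0$, the function $F(\mu)=\mathbb Eh(\mu+s\xi)$ extends to an entire function. Taking the modulus of the Gaussian kernel gives

$$
|F(\mu+i\nu)|\le e^{|\nu|^2/(2s^2)}\,\mathbb E|h(\mu+s\xi)|. \tag{3}
$$

Second, fix a space of polynomials of dimension at most $D$. Almost surely, none of its nonzero members vanishes at all of $\gamma^1,\dots,\gamma^D$. Indeed, each new point almost surely lowers the dimension of the vanishing subspace until it reaches zero. We call this *genericity*.

### A.1 Proof of Lemma 1

The condition is sufficient because $Y$ has the same law in all tasks.

Conversely, assume (A1). The laws of $\Phi$ in the different tasks are mutually absolutely continuous. Let $h$ be the density of its law in task $k$ relative to task 1. By (A1), $h(\Phi)$ is also the relative density of the joint laws of $(\Phi,Y)$. For measurable $B\subseteq\{h\le M\}$, this gives

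$$
\mathbb P^k(\Phi\in B\mid Y=y)=\mathbb E^1[h(\Phi)1_B(\Phi)\mid Y=y]
$$

for almost every $y$. Both sides are continuous, so the identity holds at $y=0$. There, $V$ is standard Gaussian in both tasks. Since $B$ and $M$ are arbitrary, $h=1$ almost everywhere. The joint laws therefore agree, and continuity gives the claim for every $y$. ∎

### A.2 Proofs of Theorem 2 and Proposition 3

**Theorem 2.** Put $T=f(\Phi)$ and $\rho=\mathcal E(\Phi)$. We have $\rho>0$, because $Y$ is not a function of $V$. The case $\rho=1$ is trivial.

Cramér's (1936) theorem states that two independent random variables with a Gaussian sum are Gaussian. Applied to $T$ and $Y-T$, it gives

$$
T\mid Y=y\ \sim\ \mathcal N\big((1-\rho)y,\ \rho(1-\rho)\big)
$$

in each training task. By continuity this holds for every $y$. View $T$ as a function of $V$. Then $\mathbb ET(\xi)^2=\rho(1-\rho)$, and

$$
\mathbb E\Big[T(\xi)\,e^{y\langle v_k,\xi\rangle-y^2|v_k|^2/2}\Big]=(1-\rho)y .
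$$

Since $T(\xi)$ is square integrable, we may differentiate at $y=0$. Summing the results with weights $\lambda_k$ gives

$$
1-\rho=\mathbb E[T(\xi)\langle w,\xi\rangle]\le|w|\sqrt{\rho(1-\rho)} .
$$

This is the stated bound. The equality case of Cauchy–Schwarz gives the stated form of $T$.

The nearest point satisfies $\langle w,v_k\rangle=|w|^2$ for all $k$. Hence $(\langle w,V\rangle,Y)$ has the same Gaussian law in all training tasks. This map satisfies both assumptions and attains the bound.

If $D\ge q+1$, the affine hull of the $\gamma^k$ is almost surely $\mathbb R^q$. Then $w=(b,0,0)$, and the predictor is $bU/(1+b^2)=\alpha^tX$. If $D\le q$, the $\gamma^k$ are almost surely linearly independent. Their affine hull then misses the origin, so $|w|>b$. ∎

**Proposition 3.** Let $\beta$ be the minimum on the left of the claimed inequality. Define

$$
g_k(y)=\mathbb E^k[\operatorname{sign}T\mid Y=y],\qquad \bar g=\sum_k\lambda_kg_k,
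$$

and let $g$ be the corresponding function for the Gaussian pair. The function $g$ is odd, and $g(y)\ge\sqrt{2/\pi}\,(\beta y-\beta^3y^3/6)$ for $y\ge0$. The total variation assumption gives $\int_{-1}^1|\bar g-g|\le C\|\lambda\|_1\delta$.

Differentiating the Gaussian kernel gives

$$
\bar g'(0)=\mathbb E[\operatorname{sign}T(\xi)\,\langle w,\xi\rangle]\le\sqrt{2/\pi}\,|w|,
\qquad |\bar g'''|\le C\|\lambda\|_1L^3 .
$$

Integrate $2g(y)-\bar g(y)+\bar g(-y)$ over $[0,h]$, where $h\le1$. Taylor's theorem yields

$$
(\beta-|w|)h^2\le C\|\lambda\|_1(L^3h^4+\delta).
$$

Take $h^4=\delta/L^3$. ∎

### A.3 Two tools for constructing features

**Lemma 8 (Deconvolution).** *Let $\tau>0$. Let $F$ be entire on $\mathbb C^q$ and real on $\mathbb R^q$. Suppose that $|F(\mu+i\nu)|\le M(\nu)$ and $\mathbb EM(\tau\xi)<\infty$. Then $f(z)=\mathbb EF(z+i\tau\xi)$ is real, is bounded by $\mathbb EM(\tau\xi)$, and satisfies $\mathbb Ef(\mu+\tau\eta)=F(\mu)$.*

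*Proof.* The bound is immediate, and $f$ is real by the symmetry of $\xi$. The law of $\eta+i\xi$ is unchanged under multiplication by $e^{it}$. Average over $t$ and apply the mean value property. ∎

The next lemma removes randomization. Its idea goes back to Romanovskii and Sudakov (1965) and Gutmann et al. (1991).

**Lemma 9 (Purification).** *Let $q\ge2$, and let $K_0,\dots,K_J\ge0$ be measurable functions on $\mathbb R^q$ that sum to one. There is a measurable $\Psi:\mathbb R^q\to\{0,\dots,J\}$ such that, for all $j,k,y$,*

$$
\mathbb P\big(\Psi(\gamma^ky+\eta)=j\big)=\mathbb EK_j(\gamma^ky+\eta).
$$

*Proof.* The tuples of nonnegative functions that sum to one and have these expectations form a nonempty, convex, weak-star compact subset of $(L^\infty)^{J+1}$. By Krein–Milman, it has an extreme point $K$. Suppose that $K$ is not $\{0,1\}$-valued almost everywhere. Then two components $K_i,K_j$ are bounded away from zero on a bounded set $A$ of positive measure.

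Choose $h_k\perp\gamma^k$ with $|h_k|=3^{-k}t$. The sums $h_S=\sum_{k\in S}h_k$, for $S\subseteq\{1,\dots,D\}$, are distinct. For small $t>0$, the set $\bigcap_S(A-h_S)$ has positive measure. Take a subset $B$ of positive measure whose translates $B+h_S$ are disjoint, and put

$$
g(z)=e^{|z|^2/2}\sum_S(-1)^{|S|}1_{B+h_S}(z).
$$

This function is bounded, nonzero and supported in $A$. Moreover, $\mathbb Eg(\gamma^ky+\eta)$ is a multiple of $\prod_l(1-e^{y\langle\gamma^k,h_l\rangle})=0$. We can therefore add a small multiple of $g$, of either sign, to $K_i$ and subtract it from $K_j$. This contradicts extremality. ∎

Since $X$ and $Z$ are independent given $Y$, invariance of $\Psi(Z)$ implies invariance of $(X,\Psi(Z))$.

### A.4 Proof of Proposition 5

In both cases we may assume $\log D\le Rq$. Rescale $Z$ to $Z'=a_kY+\tau\eta$, where

$$
\tau=\frac1{\Sigma\sqrt q},\qquad a_k=\tau\gamma^k,\qquad \theta_k=\frac{a_k}{|a_k|}.
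$$

For a small $\Delta=\Delta(R)\in(0,1/2)$, with probability tending to one,

$$
\Delta\le|a_k|\le1/\Delta,\qquad|\langle\theta_k,\theta_l\rangle|\le1-\Delta\quad(k\ne l). \tag{4}
$$

Indeed, standard chi-square and spherical cap bounds show that each condition fails with probability at most $(C\Delta)^{(q-1)/2}$, for an absolute $C$. A union bound applies. We now fix coefficients satisfying (4).

Set

$$
m=\lceil\log(2D)/\Delta\rceil,\qquad u=c_1q,\qquad\beta=c_2m .
$$

The constant $c_1\le\Sigma^2$ is chosen in Step 4. We take $c_2=c_1\Delta/(3R)$, so that $\beta\le u$. Below, $c$ and $C$ depend only on $\Delta$, while $C'$ may also depend on $R,c_1,\Sigma$. We write $\delta_q$ for any quantity of the form

$$
\exp\{-cud^2+C'm\log(2+1/d)\}. \tag{5}
$$

The constants may change between occurrences. In particular, $\delta_q$ absorbs factors of $2D\le e^m$. We also use, for $x\ge0$,

$$
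(1+x)^m\le e^{mx}\le e^{C'm+c\beta x^2}. \tag{6}
$$

**Step 1: an approximately invariant decoder.** Add independent Gaussian noise to $Z'$ to obtain $\tilde Z$ with total noise covariance $I/u$. Define

$$
t_k=\frac{\langle\tilde Z,\theta_k\rangle}{|a_k|}+\chi_k,\qquad
\hat k=\arg\max_k|\langle\tilde Z,\theta_k\rangle| ,
$$

where the $\chi_k$ are independent $\mathcal N(0,(\Delta^{-2}-|a_k|^{-2})/u)$. The decoder outputs $Q(t_{\hat k})$. Let $K_j^0(z)$ be the probability of output $j$ given $Z'=z$, and let $F_j(\mu)=\mathbb EK_j^0(\mu+\tau\eta)$.

In task $k$, given $Y=y$, we have $t_k\sim\mathcal N(y,1/(\Delta^2u))$. Hence $G_j(y)=\mathbb P^k(Q(t_k)=j\mid Y=y)$ does not depend on $k$.

Write $\tilde Z=\mu+\xi/\sqrt u$. Let $\omega$ be the largest of the numbers $|\langle\xi,\theta_l\rangle|/\sqrt u$ and $|\chi_l|$. Then $\mathbb P(\omega\ge x)\le2De^{-u\Delta^2x^2/2}$. By (4):

- if $|\mu|\le\Delta d/2$ and $\omega\le\Delta d/4$, then $Q(t_l)=0$ for all $l$;
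- if $\mu=a_ky$ and $\omega<\Delta^2|y|/2$, then $\hat k=k$.

For $\mu=a_ky$, the event $Q(t_{\hat k})\ne Q(t_k)$ therefore forces $\omega\ge\Delta^4\max(|y|,d)/4$.

Fix $j\ge1$. Apply (3), with $s^2=1/u$, to the conditional probability of $\{Q(t_{\hat k})=j\}$ given $\tilde Z$. Apply it also to the difference between this probability and that of $\{Q(t_k)=j\}$. We obtain

$$
|F_j(\zeta)|\le\delta_q\quad\text{for }|\zeta|\le cd, \tag{7}
$$

$$
|F_j(a_k(y+iy'))-G_j(y+iy')|\le\delta_q\,e^{-cuy^2+Cuy'^2}. \tag{8}
$$

**Step 2: removing terms of low order.** Let $P_j$ be the Taylor polynomial of degree $m-1$, at zero, of $F_j(\zeta)e^{\beta\langle\zeta,\zeta\rangle}$. Put $H_j(\zeta)=P_j(\zeta)e^{-\beta\langle\zeta,\zeta\rangle}$. Then $F_j-H_j$ vanishes to order $m$ at zero.

Since $\beta\le u$, (7) also bounds $F_j(\zeta)e^{\beta\langle\zeta,\zeta\rangle}$ after the radius is reduced by a constant factor. Cauchy's estimates give $|P_j(\zeta)|\le\delta_q(1+|\zeta|)^m$. By (6),

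$$
|H_j(\mu+i\nu)|\le\delta_q\,e^{-\beta|\mu|^2/2+2\beta|\nu|^2}. \tag{9}
$$

The functions

$$
e_{jk}(z)=z^{-m}\big[(F_j-H_j)(a_kz)-(F_j-H_j)(a_1z)\big],\qquad z\in\mathbb C,
$$

are entire and satisfy

$$
|e_{jk}(y+iy')|\le\delta_q\,e^{-c\beta y^2+Cuy'^2}. \tag{10}
$$

Outside a disk of radius $c_3d$, this follows from (8) and (9). Inside the disk, the maximum principle gives it with an extra factor $e^{Cuc_3^2d^2}$. For small $c_3=c_3(\Delta)$, that factor is absorbed in (5).

**Step 3: correcting each task separately.** The matrix $A_{kl}=\langle\theta_k,\theta_l\rangle^m$ has unit diagonal. Its off-diagonal absolute row sums are at most $D(1-\Delta)^m\le1/2$. The absolute row sums of $A^{-1}$ are therefore at most 2. The polynomials

$$
L_k(\zeta)=|a_k|^{-m}\sum_l(A^{-1})_{kl}\langle\zeta,\theta_l\rangle^m
$$

satisfy $L_k(a_ly)=y^m1_{\{k=l\}}$ and $|L_k(\zeta)|\le2(|\zeta|/\Delta)^m$.

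Put $\zeta_k^\perp=\zeta-\langle\zeta,\theta_k\rangle\theta_k$ and

$$
N_j(\zeta)=\sum_kL_k(\zeta)\,
e_{jk}\!\Big(\frac{\langle\zeta,\theta_k\rangle}{|a_k|}\Big)\,
e^{-\beta\langle\zeta_k^\perp,\zeta_k^\perp\rangle}.
$$

Then $N_j(a_ky)=y^me_{jk}(y)$. Hence, for every $k$ and $y$,

$$
(F_j-H_j-N_j)(a_ky)=(F_j-H_j)(a_1y). \tag{11}
$$

By (10) and (6), the $k$th summand of $N_j$ has modulus at most

$$
\delta_q|\zeta|^me^{-c\beta|\mu|^2+Cu\langle\nu,\theta_k\rangle^2+\beta|\nu|^2}
\le\delta_q\,e^{Cu\langle\nu,\theta_k\rangle^2+2\beta|\nu|^2}. \tag{12}
$$

**Step 4: obtaining a feature.** Choose $c_1$ so that $(C+2)u\tau^2\le1/4$, with $C$ from (12). At $\nu=\tau\xi$, the last exponential in (12) has expectation at most

$$
\sqrt2\,(1-4\beta\tau^2)^{-q/2}\le\sqrt2\,e^{4\beta/\Sigma^2}\le e^{C'm}.
$$

By (9), (12) and Lemma 8, there is a real function $r_j$ with

$$
\|r_j\|_\infty\le\delta_q,\qquad\mathbb Er_j(\mu+\tau\eta)=(H_j+N_j)(\mu).
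$$

If $\log D=o(q)$, then $m=o(q)$ and $\delta_q\to0$ for every fixed $d$. In general $m\le3Rq/\Delta$, so $\delta_q\to0$ for $d\ge d_0(R,\Sigma)$.

Put $r_0=-\sum_{j\ge1}r_j$ and

$$
K_j=(1-\pi)(K_j^0-r_j)+\frac{\pi}{J+1}.
$$

These functions sum to one and are nonnegative for large $q$. By (11), $\mathbb EK_j(a_ky+\tau\eta)$ does not depend on $k$. Lemma 9 gives an invariant $\Psi$ with these conditional probabilities.

By (8), the probabilities equal $(1-\pi)G_j(y)+\pi/(J+1)+o(1)$, uniformly in $y$. Finally, $G_j(y)\to1_{\{Q(y)=j\}}$ for almost every $y$. Dominated convergence gives the total variation claim. ∎

### A.5 Proofs of Proposition 6 and Theorem 4

**Proposition 6.** View $\Phi$ as a function of $V$. For a measurable set $B$, put

$$
F(\mu)=\mathbb P(\Phi(\mu+\xi)\in B),\qquad g(y)=F(v_\gamma y)-F(v_1y).
$$

The $j$th Taylor coefficient of $g$ is a polynomial in $\gamma$ of degree at most $j$. By Lemma 1, it vanishes at every $\gamma^k$. Since $\binom{m-1+q}{q}\le D$, genericity makes it identically zero for $j<m$.

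By (3), $|g|\le2e^{m/2}$ on the complex circle of radius $\sqrt m/L$. Inside this circle, the maximum principle gives

$$
|g(y)|\le2e^{m/2}(L|y|/\sqrt m)^m.
$$

This proves the first claim. The second follows from $\mathbb P(|Y|>t)\le e^{-t^2/2}$ and $2e^2<15$. ∎

**Theorem 4.** We establish four statements. Applied along subsequences, they give both equivalences.

*(a) If $\log D=o(q)$, then $\mathcal E^*\to0$.* Given $\kappa>0$, choose a fine quantizer with small $d$, and then a small $\pi$, so that some function of $\Psi_\infty$ predicts $Y$ with error below $\kappa$. This function is bounded and the law of $Y$ is fixed. Proposition 5 therefore gives $\mathcal E(\Psi)<\kappa$ with probability tending to one.

*(b) If $\log D\le Rq$, then $\mathcal E^*$ stays below $\sigma^2$ by a constant.* Apply Proposition 5 with $Q(y)=\operatorname{sign}(y)1_{\{|y|>d_0\}}$, labeling the symbols $-1,0,1$. Since $\mathbb E[\epsilon\mid Y]=\sigma^2Y$,

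$$
\sigma^2-\mathcal E(X,\Psi)\ge(\mathbb E\,\epsilon\Psi)^2
\longrightarrow\Big((1-\pi)\sigma^2\,\mathbb E\big[|Y|1_{\{|Y|>d_0\}}\big]\Big)^2>0 .
$$

For the other two statements, define

$$
\sigma_t^2=\inf_h\mathbb E\big[(Y-h(X))^21_{\{|Y|\le t\}}\big].
$$

The minimizer is $\mathbb E[Y\mid X,|Y|\le t]$. Thus $\sigma_t^2>0$ for $t>0$, and $\sigma_t^2\to\sigma^2$ by dominated convergence.

Clipping a predictor to $[-t,t]$ does not increase its loss on $\{|Y|\le t\}$, and bounds that loss by $4t^2$. In the task $\gamma=0$, the vector $Z$ is independent of $(X,Y)$. Proposition 6, applied to this task, gives

$$
\mathcal E^*\ge\sigma_t^2-8t^2e^{-m/2}\qquad\text{for }t\le\sqrt m/(eL). \tag{13}
$$

Here $L^2\le1+b^2+2\Sigma^2q$ with probability tending to one.

*(c) If $\log D\ge Rq$ for some $R>0$, then $\mathcal E^*$ stays above a positive constant.* From $D<\binom{m+q}{m}\le(e(1+q/m))^m$ we get $m\ge c(R)q$. Apply (13) with a small fixed $t$.

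*(d) If $(\log D)/q\to\infty$, then $\mathcal E^*\to\sigma^2$.* From $D<(e(1+m/q))^q$ we get $m/q\to\infty$. Apply (13) with an arbitrarily large fixed $t$. ∎

### A.6 Interpolation at random directions

Fix $q\ge2$. Constants in this section depend only on $q$. The homogeneous polynomials of degree $j$ form a space of dimension $N(j)=\binom{j+q-1}{q-1}$. Let $j(n)$ be the least $j\ge1$ with $N(j)\ge n$. Then

$$
j(n)\le Cn^{1/(q-1)},\qquad m_*:=j(D)\sim\big((q-1)!\,D\big)^{1/(q-1)}.
$$

The constant in Theorem 7 requires interpolation at nearly this minimal degree. Let $\theta_k=\gamma^k/|\gamma^k|$.

**Lemma 10 (Interpolation).** *Fix $\kappa>0$. With probability tending to one as $D\to\infty$, there are real homogeneous polynomials $\ell_1,\dots,\ell_D$ of a common odd degree $m\le(1+\kappa)m_*$ such that*

$$
\ell_k(\theta_l)=1_{\{k=l\}},\qquad|\ell_k(\zeta)|\le\Lambda|\zeta|^m\quad(\zeta\in\mathbb C^q), \tag{14}
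$$

*with $\Lambda=D^{\kappa m_*}$.*

*Proof.* **Step 1: volumes.** Identify a homogeneous polynomial $P$ of degree $j$ with a symmetric tensor, equipped with the Euclidean norm. Then $P(\zeta)=\langle P,\zeta^{\otimes j}\rangle$ and $|P(\zeta)|\le\|P\||\zeta|^j$. By polarization, each entry is at most $e^j\sup_{|x|\le1}|P(x)|$ in modulus. So if $\|P\|=1$, this supremum is at least $(e\sqrt q)^{-j}$.

Brudnyi and Ganzburg (1973) proved that

$$
\sup_K|P|\le(4q|K|/|E|)^j\sup_E|P|
$$

for a polynomial of degree at most $j$, a convex body $K\subset\mathbb R^q$ and a subset $E$ of positive measure. Take $K$ to be the unit ball and $E$ its intersection with a cone. For $\|P\|=1$ and uniform $\theta$ on the sphere, this yields $\mathbb P(|P(\theta)|\le t^j)\le Ct$. Hence $\mathbb E|P(\theta)|^{-1/(2j)}\le C_0$ for some $C_0\ge1$.

For an index set $B$ of size $n$, put $j=j(n)$. Let $\operatorname{vol}(B)$ be the volume spanned by the unit vectors $\theta_k^{\otimes j}$, $k\in B$. It is the product of the distances of each vector from the span of its predecessors. Each distance is at least $|P(\theta_k)|$ for a unit $P$ orthogonal to those predecessors. Successive conditioning and Markov's inequality give

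$$
\mathbb P\big(\operatorname{vol}(B)<t^{jn}\big)\le(C_0\sqrt t)^n .
$$

Put $t_0=(2C_0)^{-2}$. There are at most $D^n$ sets of size $n$. Thus, with probability tending to one,

$$
\operatorname{vol}(\{1,\dots,D\})\ge t_0^{m_*D},\qquad
\operatorname{vol}(B)\ge D^{-4j(|B|)|B|}\quad\text{for all }B\ne\emptyset. \tag{15}
$$

**Step 2: vanishing at most points.** Suppose that unit vectors $x_1,\dots,x_n$ span volume at least $s^n$, and let $s,p\in(0,1)$. We claim that for each $k$ there is a vector $P$ with

$$
\langle P,x_k\rangle=1,\qquad\|P\|\le2ns^{-1/p},
$$

that is orthogonal to all but at most $pn$ of the other vectors.

Put $t=s^{1/p}$, and choose an index set $A$ maximizing $t^{-|A|}\operatorname{vol}(x_i:i\in A)$. Comparison with the full set gives $t^{-|A|}\ge(s/t)^n$, so $n-|A|\le pn$. Comparison with $A\setminus\{i\}$ shows that each $x_i$, $i\in A$, is at distance at least $t$ from the span of the others in $A$. The dual basis vectors $x_i^*$ in the span of these vectors therefore have norm at most $1/t$.

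If $x_k$ is at distance at least $1/2$ from that span, take $P$ to be a multiple of its orthogonal component. Otherwise its projection $\sum_{i\in A}c_ix_i$ has a coefficient with $|c_i|\ge1/(2n)$, and we take $P=x_i^*/c_i$. In both cases at most $pn+1$ inner products are nonzero, and one of them is the product with $x_k$.

**Step 3: iteration.** Fix $k$ and a small $p$. Apply Step 2 to all $D$ points, using the first bound in (15). We obtain a polynomial of degree $m_*$ and norm at most $2Dt_0^{-m_*/p}$. It equals one at $\theta_k$ and vanishes at the other points, except on an index set $B$ with $|B|\le pD$.

While $B$ is nonempty, apply Step 2 to $B\cup\{k\}$, with $1/3$ in place of $p$ and the second bound in (15). This gives a further factor, of degree $j=j(|B|+1)$ and norm at most $D^{14j}$. The new exceptional set has size at most $(|B|+1)/3\le2|B|/3$.

The degrees of the further factors thus sum to at most $Cp^{1/(q-1)}m_*$. The product of all factors has the required values. It satisfies the bound in (14) with

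$$
\log\Lambda\le\log(2D)+\frac{m_*}{p}\log\frac1{t_0}+Cp^{1/(q-1)}m_*\log D .
$$

Multiply by powers of $\langle\zeta,\theta_k\rangle$ to reach a common odd degree. Choose $p$ small, and then let $D\to\infty$. ∎

### A.7 Proof of Theorem 7

Let $r=\min_k|\gamma^k|$. Since $\mathbb P(|\gamma^1|\le t)\asymp t^q$ near zero, $\log(1/r)/\log D\to1/q$ in probability.

**Lower bound.** Let $q\ge2$, and suppose that (14) holds with $m$ odd. Put $s_k=r/|\gamma^k|\le1$ and

$$
F(\zeta)=\sum_k\ell_k(s_k\zeta)\,e^{-s_k^2\langle\zeta,\zeta\rangle/8}.
$$

For every $k$,

$$
F(\gamma^ky)=g(y):=(ry)^me^{-r^2y^2/8}.
$$

The inequality $x^m\le(4m/e)^{m/2}e^{x^2/8}$ gives $|F(\mu+i\nu)|\le D\Lambda(4m/e)^{m/2}e^{|\nu|^2/4}$. By Lemma 8, $F(\mu)=\mathbb Ef(\mu+\eta)$ for a real function $f$ bounded by

$$
B=2^{q/2}D\Lambda(4m/e)^{m/2}.
$$

Apply Lemma 9 to $(1\pm f/B)/2$. We obtain an invariant $\Psi(Z)\in\{-1,1\}$ with $\mathbb E[\Psi\mid Y]=g(Y)/B$. Since $m$ is odd,

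$$
\mathbb E[Yg(Y)]=r^m\,m!!\,(1+r^2/4)^{-(m+2)/2}.
$$

Using $\mathbb E[\epsilon\mid Y]=\sigma^2Y$ and $(m!!)^2\ge(m/e)^m$, we get

$$
\Gamma_D\ge(\mathbb E\,\epsilon\Psi)^2
\ge\frac{\sigma^4}{2^qD^2\Lambda^2}\,\frac{(r^2/4)^m}{(1+r^2/4)^{m+2}}. \tag{16}
$$

Almost surely, no two $\theta_k$ are parallel. Products of linear forms then satisfy (14) for some odd $m$ and finite $\Lambda$, so $\Gamma_D>0$ for every $D$. Lemma 10 and (16), with $\kappa$ arbitrarily small, give

$$
-\log\Gamma_D\le(2/q+o_P(1))\,m_*\log D .
$$

**Upper bound.** Let $\Phi=(X,\Psi)$ satisfy (A1). In any training task,

$$
\sigma^2-\mathcal E(\Phi)=\mathbb E\big(\mathbb E[\epsilon\mid\Phi]\big)^2
=\sup_\psi\frac{(\mathbb E\,\epsilon\psi)^2}{\mathbb E\psi^2}, \tag{17}
$$

where $\psi=\psi(X,Z)$ ranges over the nonzero bounded functions of $\Phi$.

Put $F_x(\mu)=\mathbb E\psi(x,\mu+\eta)$. By Lemma 1 and continuity in $y$, for almost every $x$ the function $y\mapsto F_x(\gamma^ky)$ does not depend on $k$. So the homogeneous part of $F_x$ of degree $j$ takes a common value at all $\gamma^k$. If $j\ge1$ and $N(j)<D$, this part is zero. This follows from genericity, applied to the span of the constants and the homogeneous polynomials of degree $j$.

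For $q=1$ and $D\ge2$, this covers every $j\ge1$. Then $F_x$ is constant, $\mathbb E\,\epsilon\psi=0$, and $\Gamma_D=0$.

For $q\ge2$, it covers $1\le j<m_*$. Take the task $k$ with $|\gamma^k|=r$, and put $W=\langle\theta_k,Z\rangle$. Let $\mathbb E_0$ refer to the task $\gamma=0$. The density of task $k$ relative to that task is $\mathcal L(r)$, where

$$
\mathcal L(t)=e^{tYW-t^2Y^2/2}.
$$

Expand $\mathcal L(r)$ in powers of $r$. The constant term contributes nothing to $\mathbb E_0[\epsilon\psi\mathcal L(r)]$, since $\epsilon$ is independent of $(X,Z)$ when $\gamma=0$. The terms of orders $1,\dots,m_*-1$ contribute nothing either, because $\mathbb E_0[\psi\mathcal L(t)\mid X,Y]=F_X(tY\theta_k)$.

Let $\mathcal R$ be the remainder, and put $M=e^{|YW|/10+Y^2/200}$. For $r\le1/20$, Cauchy's estimates on $|t|=1/10$ give $|\mathcal R|\le2(10r)^{m_*}M$. Also $1/\mathcal L(r)\le M$. By Cauchy–Schwarz,

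$$
(\mathbb E^k\epsilon\psi)^2
\le\mathbb E^k\psi^2\cdot\mathbb E_0\frac{\epsilon^2\mathcal R^2}{\mathcal L(r)}
\le4(10r)^{2m_*}\,\mathbb E_0[\epsilon^2M^3]\cdot\mathbb E^k\psi^2 .
$$

The expectation $\mathbb E_0[\epsilon^2M^3]$ is a finite constant. By (17),

$$
-\log\Gamma_D\ge(2/q-o_P(1))\,m_*\log D.
$$

The two bounds and the asymptotics of $m_*$ complete the proof. ∎
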